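# SOFTMAX TRANSFORMERS WITH PAIRWISE SUMMATION ARE QUADRUPLY EXPONENTIALLY SUCCINCT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the order in which attention adds its terms governs both the succinctness of fixed-precision softmax transformers and the cost of verifying them. Under saturating fixed-point arithmetic with pairwise summation, transformers of description length $O(n)$ recognize finite languages whose smallest NFAs and DFAs have $2^{2^{2^{2^{\Theta(n)}}}}$ states. They have four layers, constant width, a fixed alphabet, and no positional encodings. The gap is optimal for finite languages. Nonemptiness is 2-EXPSPACE-complete under pairwise summation and EXPSPACE-complete under left-to-right summation. If every sum is instead split recursively at its midpoint, nonemptiness is undecidable and no computable function bounds the gap to automata. These last two results hold for a single 16-bit format, and also for two-layer transformers in IEEE 754 single precision.

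## 1 INTRODUCTION

How much does finite precision limit a transformer that reads inputs of every length? The known bounds treat such a transformer as a finite automaton with at most doubly exponentially many states. Bergsträßer et al. (2026) obtain a doubly exponential gap for unique-hard attention. Anonymous (2026) obtains it for softmax, proves a matching upper bound, and shows that nonemptiness is NEXP-complete.

The upper bounds of Anonymous (2026) assume that attention rounds its normalized coefficients and then sums exactly. Appendix A.11 of that paper also considers rounding every addition and dividing at the end. It gives no upper bound for this rule. Rounded addition is not associative, so the rule requires a summation order. We determine the answer for three standard orders. Write $\exp_k$ for the $k$-fold iterated exponential and $S$ for description length.

| Attention sums | Shortest accepted word, worst case | Nonemptiness |
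|---|---|---|
| Exact, with rounded coefficients (Anonymous, 2026) | singly exponential | NEXP-complete |
| Left to right | $\exp_2(\Theta(S))$ | EXPSPACE-complete |
| Pairwise | $\exp_4(\Theta(S))$ | 2-EXPSPACE-complete |
| Recursive halving | no computable bound | undecidable |

**Succinctness over automata.** Pairwise summation adds neighboring terms in rounds. It is the basic parallel algorithm for a sum. Under this order, a four-layer transformer of size $O(n)$ recognizes a finite language that needs $\exp_4(\Theta(n))$ automaton states (Theorem 8). No finite language gives a larger gap (Proposition 7). Our language needs triply exponential size in the model of Anonymous (2026), and doubly exponential size with unique-hard attention (Corollary 9).

**Nonemptiness.** Pairwise summation keeps an unbounded number of partial sums, so the usual finite-state simulation does not apply. Nonemptiness and equivalence are nevertheless decidable, and both are 2-EXPSPACE-complete (Theorem 10). Recursive halving uses the same tree whenever the number of terms is a power of two, yet it makes both problems undecidable (Theorem 12). Undecidability persists in IEEE binary32, which has no saturation (Theorem 13). Fixed precision alone therefore gives neither decidable verification nor a computable length-generalization bound.

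**Proof strategy.** The input lists the steps of a Turing machine, and attention adds up the changes made to each tape cell. With large values, a node of the summation tree overflows when the tapes at its two endpoints conflict. One head thus compares exponentially long tables across every node. Under pairwise summation, these comparisons make each tree level represent a configuration with doubly exponentially many cells. A triply exponential computation then forces a tree of triply exponential height. Under halving, the comparisons link time $t$ to time $2t$ and supply an unbounded queue.

## 2 PRELIMINARIES

Logarithms have base two. Put $\exp_0(x):=x$ and $\exp_{k+1}(x):=2^{\exp_k(x)}$. The class 2-EXPSPACE consists of the problems decidable in space $\exp_2(\mathrm{poly}(n))$. For a regular language $L$, the numbers $\mathrm{nfa}(L)$ and $\mathrm{dfa}(L)$ are the least state counts of an NFA and a DFA for $L$. If $L$ is nonempty, then $\mathrm{nfa}(L)$ exceeds the length of its shortest word.

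### 2.1 Summation orders

For integers $p>s\ge1$, put

$$\delta:=2^{-s},\qquad A:=2^{p-s-1},\qquad C:=A-\delta,\qquad \mathbb F_{p,s}:=\delta\mathbb Z\cap[-A,C].$$

The map $\mathrm{round}$ rounds to this grid and clips at its ends. It rounds either downward or to nearest with a fixed polynomial-time tie rule. Our fixed-point results hold for both choices. Put $x\oplus y:=\mathrm{round}(x+y)$.

A *summation order* gives, for every $m$, an ordered binary tree with leaves $0,\dots,m-1$. We identify a node with its interval $[a,b)$ of leaves. Its value is the $\oplus$-sum of the values of its children. We study three recursive orders, which split $m\ge2$ terms as follows.

- **Left to right:** after the first $m-1$ terms.
- **Pairwise:** after the first $2^k$ terms, where $2^k<m\le2^{k+1}$.
- **Halving:** after the first $\lfloor m/2\rfloor$ terms.

An interval $[r2^k,(r+1)2^k)$ is *dyadic*. Induction on $m$ gives two facts about the pairwise tree. Every dyadic subinterval of $[0,m)$ is a node, and every node that does not end at $m$ is dyadic.

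### 2.2 Fixed-precision softmax transformers

We use the architecture of Anonymous (2026). Position $0$ carries BOS, and the input occupies positions $1,\dots,N$. The vector $\mathbf h_i^0\in\mathbb F_{p,s}^d$ depends only on the symbol at position $i$. Each layer has one head, whose queries, keys, and values are affine in $\mathbf h^{\ell-1}$. Layer $\ell$ computes

$$U_{ij}:=\mathrm{round}\big(e^{\mathrm{round}\langle\mathbf q_i,\mathbf k_j\rangle}\big),\qquad Z_i:=\bigoplus_{j=0}^iU_{ij},\qquad \mathbf Y_i:=\bigoplus_{j=0}^i\mathrm{round}(U_{ij}\mathbf v_j),\tag{1}$$

$$\mathbf c_i:=\mathrm{round}(\mathbf Y_i/Z_i),\qquad \mathbf h_i^\ell:=f^\ell(\mathbf h_i^{\ell-1}+\mathbf c_i).\tag{2}$$

Both sums use the tree with $i+1$ leaves. Zero terms keep their places in this tree. A zero denominator gives context zero. With the left-to-right order, these are the attention sums of the second rule in Anonymous (2026, Appendix A.11).

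The map $f^\ell$ is affine–ReLU–affine. Affine maps and dot products are computed exactly and then rounded. The transformer $T$ accepts if a designated coordinate is positive at the last position. Its description length $|T|$ charges $p$ bits for every entry of every matrix, bias, and embedding. We use the fact that $\mathrm{round}(e^x)$ is computable in time $2^{\mathrm{poly}(p)}$ for $x\in\mathbb F_{p,s}$ (Anonymous, 2026, Lemma 27).

## 3 DYADIC CONSISTENCY

We first express a long computation through comparisons between the endpoints of dyadic intervals.

**Cellular rules.** A *cellular rule* is a map $\varphi:\Delta^2\to\Delta$ on a finite alphabet with symbols *start*, *mark*, and *blank* and a set of accepting symbols. Fix integers $0\le y<E$. The configuration $c_0:\mathbb Z/2^E\mathbb Z\to\Delta$ has *start* at $0$, *mark* at $2^y$, and *blank* elsewhere. Put

$$c_{k+1}(x):=\varphi(c_k(x),c_k(x+1)).$$

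An integer $h\ge1$ is an *accepting time* if $c_h$ contains an accepting symbol.

Such a rule can simulate any deterministic Turing machine on this circular tape. One step pairs neighboring cells. The next applies the machine's three-cell update to two overlapping pairs, giving the successor configuration rotated by one cell. We let the accepting state last for one machine step. An accepting computation then has exactly one accepting time, equal to twice its length.

**Labels.** A *claim* is a pair $(x,\sigma)\in\mathbb Z/2^E\mathbb Z\times\Delta$. It is *true at time $k$* if $c_k(x)=\sigma$. An *inner label* has three claims of the form

$$\mathrm{left}=(x,\sigma),\qquad\mathrm{right}=(x+1,\sigma'),\qquad\mathrm{own}=(x,\varphi(\sigma,\sigma')).$$

It also has a color $\mathrm{col}\in\{1,\dots,7\}$ and pointers $l,r\in\{0,\dots,7\}$ and $lr,rl\in\{0,\dots,7,*\}$. If $l=r=0$, the symbol in its own claim must be accepting. The *end label* has color $0$, all four pointers equal to $*$, and no claims.

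An ordered pair $(\alpha,\beta)$ of labels is *allowed* if one of the following holds.

- **Top.** Both are the end label.
- **Down.** We have $l(\beta)=\mathrm{col}(\alpha)$, $lr(\beta)=r(\alpha)$, and $\mathrm{col}(\beta)\notin\{\mathrm{col}(\alpha),r(\alpha),rl(\alpha)\}$. Moreover, $r(\beta)=r(\alpha)$ implies $\mathrm{own}(\beta)=\mathrm{right}(\alpha)$.
- **Up.** We have $r(\alpha)=\mathrm{col}(\beta)$, $rl(\alpha)=l(\beta)$, and $\mathrm{col}(\alpha)\notin\{\mathrm{col}(\beta),l(\beta),lr(\beta)\}$. Moreover, $l(\alpha)=l(\beta)$ implies $\mathrm{own}(\alpha)=\mathrm{left}(\beta)$.

The conditions on colors and pointers make the three cases mutually exclusive.

**Definition 1 (Certificate).** An *edge* is a pair $(a,b)$ such that $[a,b)$ is dyadic. A *certificate of height* $h\ge1$ is a sequence of labels $\lambda_0,\dots,\lambda_{2^h}$ with the following properties.

1. The first and last labels are the end label, and the others are inner.
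2. For odd $t$, the left and right claims of $\lambda_t$ are true at time $0$.
3. The pair $(\lambda_a,\lambda_b)$ is allowed for every edge with $b\le2^h$.

Every inner index is the midpoint of exactly one edge. Its left and right *children* are the midpoints of the two halves, when these are integers. The pointers let a comparison decide whether it joins a parent to a child.

**Example ($h=3$).** Index $4$ has children $2$ and $6$. It is joined by edges to these children, and also to $0,3,5,8$. Only the comparisons with $2$ and $6$ should equate claims.

**Proposition 2.** *A certificate of height $h$ exists if and only if $h$ is an accepting time.*

*Proof.* We write $\mathrm{col}(t)$ for $\mathrm{col}(\lambda_t)$, and similarly for the other fields.

Suppose $h$ is accepting. Give $2^{h-1}$ an accepting own claim that is true at time $h$. Proceed downward. An index whose own claim is true at time $k$ receives the corresponding left and right claims true at time $k-1$. These become the own claims of its children. For the midpoint $m$ of $(a,b)$, set

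$$l(m):=\mathrm{col}(a),\quad r(m):=\mathrm{col}(b),\quad lr(m):=r(a),\quad rl(m):=l(b).$$

Choose $\mathrm{col}(m)\in\{1,\dots,7\}$ different from $\mathrm{col}(a),r(a),rl(a),\mathrm{col}(b),l(b),lr(b)$. Only $m=2^{h-1}$ has $l(m)=r(m)=0$.

The pair $(a,m)$ satisfies the first sentence of Down. For the implication, suppose $r(m)=r(a)$, so $\mathrm{col}(b)=r(a)$. Then $(a,b)$ is neither Top nor Down. By induction, it is therefore the right half of an edge with midpoint $a$. Hence $m$ is the right child of $a$, and the claims agree. Symmetrically, $(m,b)$ is Up. Every edge except $(0,2^h)$ is a half of another edge, so we have a certificate.

Conversely, take a certificate and an edge $(a,b)$ with midpoint $m$. Neither half is Top, so $\mathrm{col}(m)$ differs from $\mathrm{col}(a)$ and $\mathrm{col}(b)$. Suppose $(a,m)$ is Up. Then $r(a)=\mathrm{col}(m)$, so $(a,b)$ is neither Top nor Up. It is therefore Down, which gives

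$$l(b)=\mathrm{col}(a)\ne\mathrm{col}(m),\qquad lr(b)=\mathrm{col}(m).$$

The first relation prevents $(m,b)$ from being Down. The second prevents it from being Up. This contradiction shows that $(a,m)$ is Down. Symmetrically, $(m,b)$ is Up.

Thus $l(m)=\mathrm{col}(a)$ and $r(m)=\mathrm{col}(b)$ for every midpoint. If $m$ is the right child of $a$, then $r(m)=r(a)$ and hence $\mathrm{own}(m)=\mathrm{right}(a)$. Left children are symmetric. By induction from the odd indices, the midpoint of an edge of length $2^k$ has an own claim true at time $k$. The index $2^{h-1}$ has $l=r=0$, so its own claim is accepting. ■

**Tables and clashes.** Encode $\lambda_t$ as a *table* with $E$ cells. Cell $e$ holds the residue $t\bmod7$, the color, the pointers, the three claimed symbols, and bit $e$ of each claimed index. The cell alphabet is independent of $E$. The end label has the same symbol in every cell. Equality of indices can be checked bit by bit. Hence there is a fixed relation on cell symbols, also called *allowed*, that holds in every cell exactly when the two labels are allowed.

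Given a set of forbidden ordered pairs of distinct symbols, assign each symbol $\gamma$ a *signature* $\mathrm{sig}(\gamma)$ with one coordinate per forbidden pair. That coordinate is $1$ on the first member of the pair, $-1$ on the second, and $0$ on all other symbols. Two symbols *clash* if their signatures have opposite nonzero signs in some coordinate. Equivalently, they form a forbidden pair in one of the two orders.

Here we forbid $(\gamma,\gamma')$ if it is not allowed and the residue of $\gamma'$ minus that of $\gamma$ lies in $\{1,2,4\}$ modulo $7$. Every edge has $b-a\in\{1,2,4\}$ and $a-b\in\{3,5,6\}$ modulo $7$. Therefore an edge is allowed exactly when its two tables clash in no cell.

## 4 A FOUR-LAYER RECOGNIZER

**Theorem 3 (Four-layer recognition).** *Fix a cellular rule. For $n\ge3$, $E=2^n-1$, and $2\le y\le E-3$, there is a four-layer transformer $T_{n,y}$ with the following property. Under pairwise summation, it accepts some word of length $N$ if and only if*

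$$N=2^{n+1+h}+2^n-1$$

*for an accepting time $h$. Its alphabet and width depend only on the rule. It has description length $O(n)$ and is constructible in time polynomial in $n$.*

**How the construction works.** We first compile machines into transformers in a way that works for every summation order. We then give a machine that writes and erases the tables of a certificate. Overflow checks the edges.

**Definition 4 (Audited machine).** An *audited machine* is a nondeterministic one-tape Turing machine whose transitions carry extra data. Each transition $\tau$ has a move $m(\tau)\in\{-1,0,1\}$, a *global increment* $\mathbf u(\tau)$, and a *local increment* $\mathbf v(\tau)$. Increments are vectors with entries in $\{-3,\dots,3\}$. For any of their coordinates, $\tau$ may prescribe a *target* in the same set.

A *layout* specifies a tape with cells $0,\dots,E-1$, where $E\ge2$, and a nonempty interval of cells $J_\tau$ for each transition. A run starts at cell $0$ with the same initial symbol in every cell. Transition $\tau$ may be taken only if the head lands in $J_\tau$. In this way a fixed machine can sense the cells $0$, $y$, and $E-1$ when $2\le y\le E-3$.

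Suppose a run $\tau_1\cdots\tau_N$ acts on cells $x_1,\dots,x_N$. Its *audit sums* at step $i$ are the sums of the two lists

$$0,\mathbf u(\tau_1),\dots,\mathbf u(\tau_i)\qquad\text{and}\qquad0,\ \mathbb 1\{x_1=x_i\}\mathbf v(\tau_1),\ \dots,\ \mathbb 1\{x_i=x_i\}\mathbf v(\tau_i).$$

They use the given summation order, with every addition clipped to

$$I:=[-4,4-\eta],\qquad\eta:=4\delta/A.$$

This is the operation $\oplus$ in units of $A/4$.

**Lemma 5 (Compilation).** *Let $s\ge4\lceil\log E\rceil+2$ and $p=2s+2$. From an audited machine and a layout, one can construct a four-layer transformer over $\mathbb F_{p,s}$ in time polynomial in $s$ and the machine size. Its alphabet is the set of transitions, and its width depends only on the machine. Under every summation order:*

1. *It accepts every nonempty accepting run whose audit sums meet all targets exactly.*
2. *Every word it accepts is an accepting run whose audit sums are within $1/4$ of all targets.*

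*Proof.* Put $Q:=2^s$ and $H:=s+1$. Then $A=2Q\ge128$ and $HE^2\le Q$.

**Selection.** Every head gives BOS score $H$ and value zero. It gives selected input positions score $0$ and other positions score at most $-H$. Since $e^H>A$ and $e^{-H}<\delta/2$, the corresponding weights are $C$, $1$, and $0$. The denominator is therefore $C$ in every order. Each context coordinate is $\mathrm{round}(Y/C)$, where $Y$ is the rounded sum of the selected values. Since $C\delta=2-\delta^2$, we have

$$\mathrm{round}(2k/C)=k\delta\quad\text{for integers }0\le k<Q,\qquad\mathrm{round}(-2/C)<0,\tag{3}$$

$$\mathrm{round}(Y/C)=\mathrm{round}(Y'/C)\ \Longrightarrow\ |Y-Y'|<2\quad\text{for }Y,Y'\in\mathbb F_{p,s}.\tag{4}$$

**Registers and tests.** The hidden state holds the one-hot symbol, a constant number of further nonnegative registers, and a block for the context. Each feed-forward map copies the registers and resets the context block to zero. Any constant that depends on the current transition is linear in the one-hot symbol.

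To test that a context coordinate $c$ lies between grid points $c_-$ and $c_+$, add

$$Q\big(\mathrm{ReLU}(c_--c)+\mathrm{ReLU}(c-c_+)\big)$$

to an error register. This register is zero if all tests at the position pass, and at least $1$ otherwise. To *test against* $Y^*$, take $c_-=c_+=\mathrm{round}(Y^*/C)$. To omit a test, take $c_\pm=\pm2$. All tests are omitted at BOS. Below, $\mathbf e$ denotes a standard basis vector.

**Layer 1: head position and state.** Select every position. A transition $\tau$ from state $q$ to state $q'$ has values

$$2m(\tau),\qquad2(\mathbf e_{q'}-\mathbf e_q),\qquad(A/4)\mathbf u(\tau).$$

Let $c$ be the first context coordinate. Test that $Qc\in J_\tau$. Test the second block against $2(\mathbf e_{q'}-\mathbf e_{q_0})$, where $q_0$ is the initial state. Test the third against $A/4$ times the prescribed targets. Store

$$X:=\mathrm{ReLU}(Qc),\qquad X^\pm:=\mathrm{ReLU}\big(Qc-E\,\mathbb 1\{m(\tau)\ne\pm1\}\big).$$

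On a run, $X_i$ is the head position after step $i$, and $X_0=0$.

**Layer 2: squares.** Select every position, with value $2D$, where $D:=2(X^+-X^-)-m(\tau)^2$. On a run, $D_i=X_i^2-X_{i-1}^2$. The sum telescopes, and (3) recovers $X_i^2$. Both $x_i=X_i-m(\tau_i)$ and $x_i^2=X_i^2-D_i$ are now affine in the registers. Both are zero at BOS.

**Layer 3: the tape.** With $\beta_j:=\mathbb 1\{j=0\}$, use

$$\mathbf q_i:=H(x_i^2,\,2x_i,\,1),\qquad\mathbf k_j:=(\beta_j-1,\ x_j,\ \beta_j-x_j^2).$$

The score is $H$ at BOS and $-H(x_i-x_j)^2$ elsewhere. These quantities are in range because $HE^2\le Q$. A transition that reads $\gamma$ and writes $\gamma'$ has values $2(\mathbf e_{\gamma'}-\mathbf e_\gamma)$ and $(A/4)\mathbf v(\tau)$. Test the first block against $2(\mathbf e_{\gamma'}-\mathbf e_{\gamma_0})$, where $\gamma_0$ is the initial symbol. Test the second against $A/4$ times the prescribed targets.

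**Layer 4: acceptance.** Select every position, with value twice the error register. Output $\mathrm{ReLU}(a-Qc)$, where $c$ is the context and $a$ indicates a transition into an accepting state. On every input, the scores depend only on $\beta_j$ and the values are nonnegative. Hence $c=0$ if no test has failed, and $c\ge\delta$ otherwise. The transformer accepts exactly when all tests pass and the last transition enters an accepting state.

**Correctness.** Suppose $\tau_1\cdots\tau_{i-1}$ is a run. Through position $i$, every interval sum of the values $2m(\tau_j)$ has magnitude at most $2(E+1)$. No addition clips. By (3), the location test passes exactly when the head lands in $J_{\tau_i}$.

Suppose it passes. The interval sums in Layer 2 have magnitude at most $2E^2$, so the squares are exact. Layer 3 then selects exactly the steps that act on $x_i$. In the state and symbol blocks, every interval sum has magnitude at most $6$, so these sums are exact too. Each total differs from the tested vector by $2(\mathbf e_{\mathrm{actual}}-\mathbf e_{\mathrm{claimed}})$, for the source state and the symbol read respectively. By (4), these tests pass exactly when $\tau_i$ is applicable.

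By induction, the location, state, and symbol tests all pass exactly on runs. On a run, the remaining numerators are $A/4$ times the audit sums. An exact target passes its test. By (4), a passed test has audit error below $8/A<1/4$. ■

**The sweeping machine.** Put $B:=2^n$, so $E=B-1$. The tape initially holds the table of the end label $\lambda_0$, whose cell symbol is $\gamma_0$. Add an erased symbol with signature zero. The machine alternates between erasing the tape from left to right and writing a guessed table from right to left. A sweep has $E$ steps and does not move the head on its last step. One idle step precedes each sweep, with BOS taking the place of the first idle step.

Thus table $t$ is erased during positions $[2Bt,2Bt+B)$, and table $t+1$ is written during $[2Bt+B,2B(t+1))$.

While writing, the finite control checks that the table encodes a label with residue $t\bmod7$. This includes equality and successor relations between the claimed indices. For odd $t$, it also checks the left and right claims against $c_0$. That requires only comparing an index with $0$ and $2^y$, which the machine can do by sensing cell $y$. All written labels are inner until the machine writes an end label $\lambda_R$ with $R$ even. It erases this table, accepts, and stops.

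A step that changes $\gamma$ to $\gamma'$ has local increment $3(\mathrm{sig}(\gamma')-\mathrm{sig}(\gamma))$. Its entries lie in $\{-3,0,3\}$, because every change involves the erased symbol. Each erasing step prescribes the local target $-3\,\mathrm{sig}(\gamma_0)$. No other step prescribes a local target.

**Lemma 6 (Overflow detects clashes).** *Consider an accepting run of the sweeping machine under pairwise summation. If no edge $(a,b)$ with $b\le R$ has clashing tables, all local targets are met exactly. Otherwise some local target is missed by at least $1-\eta$.*

*Proof.* Fix a cell and a signature coordinate. Let $g(j)\in\{-3,0,3\}$ be three times that coordinate of the cell's content just before position $j$. The exact sum of its increments over $[a,b)$ is $g(b)-g(a)$. Call $[a,b)$ *bad* if $g(a)g(b)<0$. A node is evaluated exactly if its subtree contains no bad node.

A dyadic interval of length at most $B$ lies within one sweep and its idle step. There $g$ takes at most one nonzero value, so the interval is not bad. Longer dyadic intervals correspond to edges. The bad ones correspond exactly to clashes in this cell and coordinate.

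Consider a row with $m$ leaves whose last step erases the cell. Then $g(m)=0$, so no node ending at $m$ is bad. All other nodes are dyadic. If there is no clash, the sum is exactly $-g(0)$, as required.

Otherwise, choose a bad dyadic interval with least right endpoint $b$. Let $j<b$ be the step that last wrote the cell. Take the row of the next step that erases it. After $j$, the only nonzero term in this row is the last one, which equals $-g(b)$.

Follow the path from leaf $j$ to the root. Every left sibling is exact, by the choice of $b$. Every right sibling is zero, except for one of value $-g(b)$. At a node starting at $a$, let $z$ be $g(a)$ plus the node's value. Initially $z=g(b)$. Moving to a parent that starts at $a$ projects $z$ onto $g(a)+I$. At the exceptional sibling, $g(b)$ is subtracted before the projection. The three possible intervals are

$$[-7,1-\eta],\qquad[-4,4-\eta],\qquad[-1,7-\eta].$$

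The chosen bad interval is a node on this path, and it occurs before the exceptional sibling is added. If $g(b)=3$, then $z=1-\eta$ just before that addition. It becomes $-2-\eta$, and the remaining projections leave it at most $-1$. If $g(b)=-3$, then $z=-1$ just before that addition. It becomes $2$, and the remaining projections leave it at least $1-\eta$. The root has value $z-g(0)$, so it misses its target by at least $1-\eta$. ■

*Proof of Theorem 3.* It remains to force $R$ to be a power of two. Use one global coordinate. Its increment is $-3$ at positions $1$ and $2BR-1$, is $3$ at position $2BR$, and is zero elsewhere. The finite control knows these steps: they are the first step, the last writing step, and the following idle step. Prescribe target $-1$ at position $2BR$.

If $R$ is a power of two, the root of that row separates its last term from the others. The sum, clipped to $I$, is $-4+3=-1$. Otherwise the root separates the first nonzero term from the other two, and the sum is $-3+0=-3$.

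Apply Lemma 5 with $s=4n+2$. By this calculation and Lemma 6, the transformer accepts exactly the accepting runs that list certificates. A certificate of height $h$ gives a run of length $2B\cdot2^h+B-1$. Proposition 2 identifies the possible heights. The transformer has a constant number of parameters, each with $8n+6$ bits. ■

## 5 SUCCINCTNESS AND WITNESS LENGTHS

We first bound every transformer in the model. Although a row can depend on many partial sums, their combined effect on its last term has a bounded description.

**Proposition 7 (Upper bounds).** *Let $|T|=S$. Under pairwise summation:*

1. *Nonemptiness is decidable in space $\exp_2(O(S))$. If $L(T)$ is nonempty, it contains a word of length at most $\exp_4(O(S))$.*
2. *If $L(T)$ is finite, then $\mathrm{dfa}(L(T))\le\exp_4(O(S))$.*

*Under left-to-right summation, $\mathrm{dfa}(L(T))\le\exp_2(O(S))$ and nonemptiness is in EXPSPACE. All these bounds also hold for the set of words on which two transformers of total size $S$ disagree.*

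*Proof.* Let $T$ have $L$ layers. For each layer and each possible hidden vector of a querying position, position $j$ contributes $d+1$ scalars to the sums in (1). Collect all these contributions in one vector

$$\mathbf x_j\in G:=\mathbb F_{p,s}^{\,M},\qquad M:=L(d+1)2^{pd}=2^{O(S)}.$$

For the left-to-right order, the running sum in $G$ determines how the next symbol is processed. This is the state used by Nowak et al. (2026). Together with an acceptance bit, it gives the DFA bound. Guessing a path and applying Savitch's theorem gives membership in EXPSPACE.

Now use the pairwise order. The binary expansion of $i$ partitions $[0,i)$ into dyadic blocks of decreasing lengths. Let $\mathbf s_1,\dots,\mathbf s_r\in G$ be their rounded sums. Row $i$ has total

$$\kappa(\mathbf x_i):=\mathbf s_1\oplus\big(\mathbf s_2\oplus\cdots(\mathbf s_r\oplus\mathbf x_i)\cdots\big).$$

The map $\kappa$ acts on each coordinate separately. Let $\mathcal K$ consist of all coordinatewise maps $G\to G$ and an extra copy $\kappa_0$ of the identity, reserved for position $0$. Then

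$$|\mathcal K|\le2^{p2^pM}+1\le\exp_2(O(S)).$$

Write $\kappa\cdot\mathbf s$ for the map $\mathbf x\mapsto\kappa(\mathbf s\oplus\mathbf x)$, always regarded as different from $\kappa_0$.

The map $\kappa$ and the current symbol determine $\mathbf x_i$ and the acceptance bit. Indeed, $\mathbf h_i^{\ell-1}$ determines the layer-$\ell$ coordinates of $\mathbf x_i$. Applying $\kappa$ gives that layer's sums, which determine $\mathbf h_i^\ell$.

We can therefore evaluate a word starting from any $\kappa\in\mathcal K$. Its position $i$ uses $\kappa\cdot\mathbf s_1\cdots\mathbf s_r$, with the block sums taken within the word. If $\kappa=\kappa_0$, we require the first symbol to be BOS. All other symbols are input symbols.

Let $\mathcal R_k$ contain $(\kappa,\mathbf s)$ if some word of length $2^k$, evaluated from $\kappa$, has contributions with rounded sum $\mathbf s$. Let $\mathcal A_k$ contain $\kappa$ if some nonempty word of length at most $2^k$, evaluated from $\kappa$, ends in acceptance. The sets for $k=0$ come from single symbols. Splitting after $2^k$ symbols gives

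$$\begin{aligned}\mathcal R_{k+1}&=\{(\kappa,\mathbf s\oplus\mathbf s'):(\kappa,\mathbf s)\in\mathcal R_k,\ (\kappa\cdot\mathbf s,\mathbf s')\in\mathcal R_k\},\\ \mathcal A_{k+1}&=\mathcal A_k\cup\{\kappa:(\kappa,\mathbf s)\in\mathcal R_k\text{ and }\kappa\cdot\mathbf s\in\mathcal A_k\text{ for some }\mathbf s\}.\end{aligned}\tag{5}$$

Moreover, $T$ accepts a word with length in $[2^k,2^{k+1})$ exactly when some $\mathbf s$ satisfies $(\kappa_0,\mathbf s)\in\mathcal R_k$ and $\kappa_0\cdot\mathbf s\in\mathcal A_k$.

The recurrence (5) does not depend on $k$. Its state occupies $\exp_2(O(S))$ bits and so takes at most $J=\exp_3(O(S))$ values. Every state that occurs does so for some $k<J$. Testing the empty word and iterating $J$ times proves part 1.

Every state occurring at some $k\ge J$ recurs infinitely often. If $L(T)$ is finite, all its words therefore have length below $2^J$. A DFA stores an acceptance bit and, for each $k\le J$, either the sum of the current block of length $2^k$ or a mark that there is none. It merges blocks like a binary counter and enters a sink on longer inputs. It has at most $2(|G|+1)^{J+1}+1$ states, proving part 2.

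For two transformers, concatenate their contribution vectors and accept when their acceptance bits differ. ■

**Theorem 8 (Automata succinctness).** *Over a fixed alphabet, there are four-layer transformers $T_n$ of constant width and description length $O(n)$ whose languages under pairwise summation are finite and satisfy*

$$\mathrm{nfa}(L(T_n))=\exp_4(\Theta(n)),\qquad\mathrm{dfa}(L(T_n))=\exp_4(\Theta(n)).$$

*All words in $L(T_n)$ have the same length, which is $\exp_4(\Theta(n))$.*

*Proof.* Take a Turing machine that uses the cells between *start* and *mark* as a binary counter and accepts when the counter overflows. For $n\ge4$, apply Theorem 3 to its cellular rule with $y=2^{n-1}+1$. The counter has at least $\exp_2(n-1)$ bits. There is one accepting time $h$, and $h\ge\exp_3(n-1)$. Thus the language is nonempty, and its words have a common length of at least $\exp_4(n-1)$. This gives the lower bounds. Proposition 7 gives the upper bounds. ■

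**Corollary 9 (Other representations).** *The language $L(T_n)$ needs size $\exp_3(\Omega(n))$ in LTL, in C-RASP$_+$, and in the transformer model of Anonymous (2026, Section 2.2). It needs size $\exp_2(\Omega(n))$ with left-to-right summation or with unique-hard attention.*

*Proof.* A nonempty language of size $m$ in any of the first three formalisms has a word of length $2^{O(m)}$. For LTL, including past operators, this follows from the exponential tableau construction (Lichtenstein et al., 1985). For the other two, it follows from Lemma 11 and Corollary 10 of Anonymous (2026). The corresponding length bound is $\exp_2(O(m))$ for left-to-right summation, by Proposition 7. It is $\exp_2(\mathrm{poly}(m))$ for unique-hard attention, by the exponential translation to LTL of Bergsträßer et al. (2026). Compare these bounds with Theorem 8. ■

## 6 COMPLEXITY OF NONEMPTINESS

### 6.1 Left-to-right and pairwise summation

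**Theorem 10 (Nonemptiness and equivalence).** *Nonemptiness and equivalence are EXPSPACE-hard under every summation order. They are EXPSPACE-complete under left-to-right summation and 2-EXPSPACE-complete under pairwise summation. Hardness holds for four layers, a fixed alphabet, and a fixed width.*

*Proof.* Proposition 7 gives the upper bounds. Emptiness is a special case of equivalence, and both space classes are closed under complement. It therefore suffices to prove hardness of nonemptiness. For a nonempty binary string $w$, let $y$ be the integer with binary expansion $1w$.

Fix an EXPSPACE-complete language. An audited machine without targets walks to cell $y$, converts that distance to binary, and runs the decision procedure on $w$. A tape with $E=2^{\mathrm{poly}(|w|)}$ cells suffices. Lemma 5 gives a polynomial-time reduction under every order.

Now fix a 2-EXPSPACE-complete language. A Turing machine started on $c_0$ measures the distance $2^y$ to the mark, recovers $w$, and runs the decision procedure. It needs $\exp_2(\mathrm{poly}(|w|))$ cells. For a suitable $n=\mathrm{poly}(|w|)$, these fit in the circular tape with $E=2^n-1$, and $y\le E-3$. By Theorem 3, $L(T_{n,y})$ is nonempty exactly when $w$ is accepted. ■

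Applying Lemma 5 to a binary counter on $2^n$ cells gives size $O(n)$ and a shortest accepted word of length $\exp_2(\Omega(n))$. This completes the left-to-right row of the table in Section 1.

### 6.2 Recursive halving

The halving tree changes from row to row. We use it to transmit information across two delays. Put

$$\pi_1(b):=\lfloor b/2\rfloor,\qquad\pi_2(b):=\lfloor(2b+1)/3\rfloor.$$

The right child of $[0,m)$ is $[\pi_1(m),m)$. It splits at $\lfloor3m/4\rfloor$. Checking $m$ modulo $4$ shows that its left child has the form $[\pi_2(b),b)$, and that each $b\ge3$ arises from $m=\lceil4b/3\rceil$. Consequently, every node $[a,b)$ with $a>0$ in any halving tree satisfies

$$a=\pi_1(b),\qquad a=\pi_2(b),\qquad\text{or}\qquad b\le4a/3+1.\tag{6}$$

Indeed, such a node lies in the right child of some $[0,m)$. Apart from the two nodes just described, it lies either in $[\lfloor3m/4\rfloor,m)$ or in a half of $[\lfloor m/2\rfloor,\lfloor3m/4\rfloor)$. In both cases its length is at most $a/3+1$.

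**Controllers.** A *controller* is a deterministic finite-state device with two lines. At each time $t\ge1$, it receives a symbol $\mathrm{in}_r(t)$ and sends a symbol $\mathrm{out}_r(t)$ on line $r\in\{1,2\}$. It may also stop. Before time $2048$ it only counts time and sends blanks. Its *true execution* satisfies

$$\mathrm{in}_r(t)=\mathrm{out}_r(\pi_r(t)),\tag{7}$$

where $\mathrm{out}_r(0)$ is blank.

We associate an NFA with the controller. Its $i$-th transition leads from time $i$ to time $i+1$, guesses the received symbols, and follows the controller. It accepts when the controller stops, and has no transitions from then on. At each time $t\ge1000$, its state includes a *label*. The label consists of the four line symbols and a *zone* $z_t\in\mathbb Z/300\mathbb Z$.

Put $\zeta(t):=\lfloor100\log t\rfloor$. Through time $2000$, the NFA enforces blank inputs and $z_t\equiv\zeta(t)$. Afterwards it lets the zone increase by $0$ or $1$ at each step.

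Forbid an ordered pair of labels $(\alpha,\beta)$ with zone difference $j=z(\beta)-z(\alpha)$ in these cases:

- $j\in\{57,60,99,102\}$;
- $j\in\{100,101\}$ and $\mathrm{in}_1(\beta)\ne\mathrm{out}_1(\alpha)$;
- $j\in\{58,59\}$ and $\mathrm{in}_2(\beta)\ne\mathrm{out}_2(\alpha)$.

Define signatures as in Section 3, with signature zero before time $1000$. Delete transitions between clashing labels. Two times in a run *clash* if their labels do.

**Lemma 11 (Delay lines).** *The true execution with $z_t\equiv\zeta(t)$ is a run in which no node of a halving tree has clashing endpoints. Conversely, fix $r\in\{1,2\}$ and any run. If $\pi_r(b)$ and $b$ do not clash for $2000\le b\le b_0$, then (7) holds on line $r$ through time $b_0$.*

*Proof.* Let $a\ge1000$. In the three cases of (6), the ratio $b/a$ lies in $[2,2.001]$, in $[1.4995,1.5005]$, or in $[1,1.335]$. Hence $\zeta(b)-\zeta(a)$ lies in $\{100,101\}$, in $\{58,59\}$, or in $\{0,\dots,42\}$, respectively. By (7), the pair of labels is not forbidden. The reversed difference is $0$ or at least $199$ modulo $300$, so the reversed pair is not forbidden either. This includes consecutive times, at which $\zeta$ increases by at most one.

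For the converse, $z_b-z_{\pi_r(b)}$ changes by at most one when $b$ increases by one. At $b=2000$ it lies in $\{100,101\}$ for $r=1$ and in $\{58,59\}$ for $r=2$. The neighboring values are forbidden, so it stays in that set through $b_0$. Absence of a clash then gives (7). Before time $2000$, both sides of (7) are blank. ■

**Theorem 12 (Undecidability).** *Under halving summation, nonemptiness is undecidable. Moreover, no computable function of $|T|$ bounds $\mathrm{nfa}(L(T))$ for finite $L(T)$. Both statements hold for four layers and the single format $\mathbb F_{16,7}$. They also hold for four layers, a fixed alphabet, and a fixed width when the format is part of the description.*

*Proof.* Regard the NFA of a controller as an audited machine with $E=2$ that leaves its tape unchanged. A transition from $q$ to $q'$ has global increment $3(\mathrm{sig}(q')-\mathrm{sig}(q))$ and target $3\,\mathrm{sig}(q')$. By Lemma 11, no addition clips on the true execution, so all targets are met.

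Conversely, suppose a run meets all targets within $1/4$, and take the row with $b\ge2000$ leaves. The left child of its root is the entire row with $\pi_1(b)$ leaves. The root is not clipped, since its value lies in the interior of $I$. If $\pi_1(b)$ and $b$ clashed, the right child would have magnitude at least $6-1/2$ in some coordinate. This is outside $I$. Hence line 1 satisfies (7) throughout the run.

Consider a deterministic queue machine that starts with one symbol. Each step removes the first symbol and appends at most two. Reaching a halting state is undecidable for these machines, since they can rotate through a stored Turing tape and update it (cf. Shepherdson & Sturgis, 1963).

A controller simulates the queue using only line 1. It sends the initial symbol at time $2048$. When it receives a nonblank symbol at an even time $t$, it performs one step and sends the appended symbols at times $t$ and $t+1$. It ignores inputs at odd times. A symbol sent at time $t$ is read at time $2t$, so symbols are read once and in order. The controller stops when the queue machine halts.

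By Lemma 5 with $s=7$, the resulting language is nonempty exactly when the queue machine halts. In that case, all its words have the same length, which is at least the number of steps. A computable bound on its NFA size would therefore decide halting.

For a fixed alphabet and width, fix a queue machine with a read-once unary input and an undecidable halting set. The audited machine supplies an input of length $y$ by advancing its head until it senses cell $y$. Only the layout and the precision now depend on $y$, and the same argument applies. ■

### 6.3 IEEE floating point

We now evaluate (1) and (2) in IEEE 754 binary32, rounding each operation to nearest with ties to even. Affine maps are dense and may be evaluated in any fixed order. Overflow gives $\pm\infty$, the product $0\cdot\infty$ is NaN, and both $\exp$ and ReLU propagate NaN. An output of NaN is not positive. We use $\exp(0)=1$, $\exp(x)=0$ for $x\le-200$, and $\exp(x)=\infty$ for $x\ge200$. The result holds with or without subtraction of the row maximum.

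The queue construction no longer works, because its denominators can overflow. We replace it by a controller that rarely changes state.

**Theorem 13 (Single precision).** *For two-layer binary32 transformers with halving summation, nonemptiness is undecidable, and no computable function of $|T|$ bounds $\mathrm{nfa}(L(T))$ for finite $L(T)$.*

*Proof.* We reduce from halting of deterministic two-counter machines started at zero (Minsky, 1967).

**The controller.** Each counter has two *pebbles*, and line symbols are sets of pebbles. All four pebbles are sent on line 1 at time $2048$. A pebble sent on line 1 at time $t$ is seen at times $2t$ and $2t+1$. We count only the first sighting as an arrival. A pebble sent on line 2 at an even time $t$ arrives at time $3t/2$. By default, every arriving pebble is immediately sent again on line 1.

To *tick* a pebble, wait for its next arrival on line 1, send it on line 2, and wait for it to return. After $j$ ticks, its arrival times have odd part $3^j$. An increment ticks the first pebble of a counter, and a decrement ticks the second.

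A zero test that starts at time $t$ waits for the first pebble and checks whether the second arrives with it. Both next arrivals lie in $(t,2t]$. This interval contains at most one integer with any given odd part. The arrivals therefore coincide exactly when the counter is zero.

When the program halts, say at time $b_0$, the controller sends a fifth pebble once on line 1. It stops when that pebble arrives.

Suppose an accepting NFA run has no clashing node in any of its rows. By Lemma 11, line 1 is correct throughout, so the run ends at time $2b_0$. For $b\le b_0$, the row with $\lceil4b/3\rceil$ leaves is present. Hence line 2 is correct through $b_0$. The program therefore really halts, and it determines the length of the run.

**Layer 1.** The alphabet is the set of NFA transitions. Give score $0$ to BOS and to transitions that change the state. Give score $-200$ to self-loops. With $\Omega:=2^{127}$, a transition from $q$ to $q'$ has values

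$$\mathbf e_{q'}-\mathbf e_q,\qquad\Omega\,(\mathrm{sig}(q')-\mathrm{sig}(q)).$$

BOS has values $\mathbf e_{q_0}$ and zero. From the state coordinates $c_r$ of the context, compute

$$\mathrm{err}:=\sum_r\mathrm{ReLU}\big(2^{-37}\,\mathbb 1\{r=q'\}-c_r\big),$$

where the indicator is zero at BOS. The signature coordinates have weight zero in this dense map. If any of them is infinite or NaN, then $\mathrm{err}$ is NaN.

**Layer 2.** Give BOS score $0$ and value $1$. Give each input position score $2^{50}\,\mathrm{err}-200$ and value $0$. Output the context. If all errors vanish, the output is $1$. If some error is NaN or at least $2^{-39}$, the output is $0$ or NaN, with or without subtraction of the maximum.

**Completeness.** In the true execution, every interval $[\lfloor m/2\rfloor,m)$ contains fewer than $2^{12}$ state changes. The initial clock contributes at most $2048$ and the zones at most $101$. The pebbles contribute fewer than $100$: each arrival or launch affects at most three consecutive steps, and successive arrival times of a pebble grow by a factor of at least $3/2$.

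Let $Z(m)$ be the first layer's denominator in the row with $m$ leaves. Its right half is summed exactly, so

$$Z(m)\le\mathrm{round}\big(Z(\lfloor m/2\rfloor)+2^{12}\big).$$

In binary32, $\mathrm{round}(2^{37}+2^{12})=2^{37}$. Induction gives $1\le Z(m)\le2^{37}$ for all $m$. The state numerators are exactly $\mathbf e_{q'}$. By Lemma 11, every node of a signature numerator has value $0$ or $\pm\Omega$. Thus all errors vanish, and a halting execution is accepted.

**Soundness.** Suppose a word is not a run. Consider its first inapplicable transition, from $q$ to $q'$. The state numerators there are small integers and are exact. If $q=q'$, then $c_{q'}=0$. Otherwise the numerator at $q$ is $-1$, and the numerator at $q'$ is at most $2$. If $Z\le2^{39}$, then $c_q\le-2^{-39}$. If $Z>2^{39}$, including $Z=\infty$, then $c_{q'}\le2^{-38}$. In every case the error is NaN or at least $2^{-39}$, so the word is rejected.

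Now suppose a run has a clashing node in some row. A minimal such node is not a leaf and has exact children. It overflows in some coordinate, because $2\Omega=2^{128}$. All its ancestors are infinite or NaN in that coordinate. The error is then NaN, and the word is rejected.

Finally, let the last feed-forward map output $\mathrm{ReLU}(c+a-1)$, where $c$ is the second context and $a$ indicates an accepting transition. Since $c$ is NaN or at most $1$, runs that have not stopped are rejected. The language is therefore nonempty exactly when the program halts. All its words then have the same length, at least the number of instructions executed. Both conclusions follow as in Theorem 12. ■

## 7 RELATED WORK AND CONCLUSION

**Succinctness and length bounds.** The closest work is Anonymous (2026), from which we take the architecture, the normalization rule, and the idea of checking consistency of exponentially large tables. Bergsträßer et al. (2026) introduce transformer succinctness and prove EXPSPACE-completeness for unique-hard attention. Yang et al. (2026) and Henry et al. (2026) prove exponential bounds on distinguishing words for fixed-precision models whose attention depends on capped counts. The corresponding bound is $\exp_4(\Theta(S))$ under pairwise summation, and no computable bound exists under halving.

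**Evaluation order.** Higham (1993) compares the accuracy of summation orders. Li et al. (2024) and London & Kanade (2025) study transformers with iterated rounding. Nowak et al. (2026) show that left-to-right attention can keep changing its numerator after its denominator stabilizes, and obtain the star-free languages. Our upper bound extends their query-indexed state to trees. Park et al. (2026) use nonassociativity to detect token order. Blocked summation and recursive halving, there called pairwise summation, appear in Appendix H.1 of *Rotary Transformers Recognize No New Regular Languages*.

**Decision problems and techniques.** The undecidability results of Sälzer et al. (2025, 2026) and Yang et al. (2026) use precision that is unbounded or grows with input length. Several ideas in our reductions are classical. Cancelling reads against writes comes from memory checking (Blum et al., 1994). Treating tree levels as configurations comes from hardness proofs for one-letter alternating automata (Holzer, 1995; Jančar & Sawa, 2007). Storing the colors of ancestors is inspired by restricted homomorphism dualities (Nešetřil & Ossona de Mendez, 2008). Counting with two incommensurable delays follows an idea for timed automata with irrational constants (Miller, 2000).

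**Conclusion.** With the architecture and the rounding rule fixed, the bracketing of attention sums moves nonemptiness from EXPSPACE-complete to 2-EXPSPACE-complete to undecidable. Our fixed-point constructions rely on clipping, and the binary32 construction uses overflow to reject words. We do not determine the complexity of pairwise summation without saturation. We also leave open whether the quadruply exponential DFA bound extends from finite languages to all regular languages recognized under pairwise summation.
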